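# How Many Observations Must a Team Distinguish? Tight Bounds for Memory-Bounded Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-bounded planners for decentralized POMDPs limit the number of observation branches per node, *maxObs*, and the number of policy trees per level, *maxTrees*. We determine how large these limits must be, in the worst case over all finite observation sets, for an $\varepsilon$-optimal joint policy to exist. The governing quantity is the information $C$ that the agents' observations share *given the state transition*. Fix $n\ge2$ agents, $q\ge2$ actions per agent and at least 23 states, with rewards in $[0,1]$. For horizons $T\ge4$, small $\varepsilon$ and $C\ge4\ln(1/\varepsilon)$, the logarithms of both limits are

$$\Theta\big(C\,q^{(n-1)T}/\varepsilon^2\big).$$

The upper bound holds for all parameter values once $C$ is replaced by $C+1$. If $C$ is unrestricted, compression can fail entirely. We give two-agent problems with 14 states, two actions and $N$ observations in which the best policy with $m$ branches per node loses $\Theta(\min\{T,\,T^2(1-m/N)\})$ for $T\ge3$. Up to a constant, this is the loss from simply discarding the least likely observations.

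## 1 Introduction

In a decentralized POMDP (DEC-POMDP), several agents pursue a common goal, each acting on its own observations. Large observation sets are a basic obstacle to planning, because every observation adds a branch to every node of a policy tree. The improved memory-bounded dynamic programming algorithm (IMBDP) of Seuken and Zilberstein [2007] keeps *maxTrees* subtrees per level and backs up only the *maxObs* most likely observations.

That work leaves two questions open. First, its error bound covers the selection of observations but not the limit on trees, so it does not measure the distance from the optimum. Second, it does not say how *maxObs* must grow with the desired accuracy. The authors note that the answer depends on the entries of the observation table, and they leave the trade-off to experiments.

For a single agent, an observation matters only through its likelihood in each state. Rounding these likelihoods compresses any sensor to a size that does not depend on the original observation set. We show that this principle fails for teams, and we identify what replaces it. The cost of a sensor is governed by the *shared noise* $C$: the dependence between the agents' observations that remains when the state transition is known. There are three main results.

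- **A complete error bound (Theorem 2).** Every DEC-POMDP has a near-optimal joint policy whose size is bounded in terms of $C$, the horizon, the accuracy and the numbers of agents, states and actions. The number of observations does not appear, and no observation needs to be likely.
- **A matching lower bound (Theorem 5).** For $T\ge4$, small $\varepsilon$ and $C\ge4\ln(1/\varepsilon)$, problems with 23 states attain this bound in $C$, $T$ and $\varepsilon$ simultaneously, up to a constant factor in the exponent.
- **Incompressible sensors (Theorem 4).** Without a limit on $C$, no rule for selecting or merging observations improves on keeping the most likely ones by more than a constant factor in the worst case. This holds with 14 states and two actions.

The first two results combine into Theorem 1. For two agents we also obtain an $\varepsilon$-optimal planner that is polynomial in the number of observations when the other parameters, including $C$, are fixed (Theorem 3).

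Section 3 defines the quantities involved. Sections 4 and 5 construct and analyze the compression, and Section 6 presents the hard problems.

## 2 Related Work

Carlin and Zilberstein [2008] replaced the selection of observations in IMBDP by value-based merging, with an on-line bound on the loss from merging. Hoey and Poupart [2005] had aggregated observations for a single agent. Kumar and Zilberstein [2010] proved that an optimal point-based backup is NP-hard for two agents. Other methods compress histories or beliefs [Oliehoek *et al.*, 2009; MacDermed and Isbell, 2013].

Kao and Subramanian [2022] bound the loss of a given compression in terms of its prediction errors. Saldi *et al.* [2017] show that, for each fixed team problem in a broad class, quantized policies approach the optimum as the quantization is refined. These results do not determine how large a compression must be uniformly over sensors.

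Our upper bound builds on weak regularity [Frieze and Kannan, 1999], with the entropy increment method of Tao [2006]. Bedaywi *et al.* [2026] use a strengthened weak regularity lemma to coarsen the observations of communication games, and our Algorithm 1 is in the same spirit. Mutual information between inputs is known to control one-way communication cost [Jain and Zhang, 2009; Bottesch *et al.*, 2015]. Here all agents compress at once, at every step of a process that they control.

The closest precursor of our lower bounds comes from ergodic theory. Bernshteyn [2018] used expansion in special linear groups to show that nearly invariant functions on a product of two actions can be far from all step functions with few steps. Our agreement test uses this mechanism. We choose an action whose invariant functions are Paley's orthogonal matrices [Paley, 1933], which makes the estimates sharp. We combine it with the index problem of communication complexity [Kremer *et al.*, 1999] and standard Fourier analysis of noisy tests [O'Donnell, 2014].

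## 3 Policy Size in Decentralized POMDPs

Logarithms are natural, $D$ is relative entropy, and TV is total variation distance. We use Pinsker's inequality in the form $D\ge2\,\mathrm{TV}^2$.

**Definition 1 (DEC-POMDP)** A finite-horizon DEC-POMDP consists of

- $n\ge2$ agents, a finite state set $S$ and an initial distribution $b^0$;
- action sets $A_i$ of size at most $q$, where $q\ge2$, and finite observation sets $\Omega_i$;
- transition probabilities $P(s'|s,a)$ and joint observation probabilities $O(o|s,a,s')$;
- rewards $R(s,a,s')\in[0,1]$ and a horizon $T$.

At step $t$, each agent chooses an action from its own observations at steps $1,\dots,t-1$. The joint action $a_t$ produces a state $s_t$, a joint observation $o_t$ and a reward $r_t=R(s_{t-1},a_t,s_t)$. In our lower bounds, $O$ depends only on $(a,s')$. Throughout, $Q=q^{n-1}$.

**Definition 2 (Branching and Width)** A joint policy $\delta$ has one policy tree per agent and value $V(\delta)=E[\sum_t r_t]$. Its **loss** is $\max_{\delta'}V(\delta')-V(\delta)$, and it is **$\varepsilon$-optimal** if the loss is at most $\varepsilon$. Its **branching** is the largest number of distinct subtrees directly below one node. Its **width** is the largest number of distinct subtrees at one depth of one agent's tree.

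Branching is at most width. Merging observations into $m$ classes gives branching at most $m$, even if the classes differ from node to node. IMBDP fills in its omitted branches from the retained subtrees, so both measures of its output are at most *maxTrees*.

**Definition 3 (Shared Noise)** Let $O_i$ be the marginal of $O$ for agent $i$. A DEC-POMDP has shared noise at most $C$ if, for all $s$ and $a$,

$$\sum_{s'}P(s'|s,a)\;D\Big(O(\cdot|s,a,s')\,\Big\|\,\prod_iO_i(\cdot|s,a,s')\Big)\le C .$$

For two agents, the left side is the conditional mutual information $I(o_1;o_2\mid s')$. It can be computed directly from the model.

## 4 Compressing Observations

### 4.1 Motivation

An agent that retains only the class of its observation can still execute its original policy by substituting a random member of the class. Independent substitutions, however, destroy correlation between the agents. The resulting distribution of observations can be far from the true one in total variation.

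The distributions need not be close in that strong sense. Observations affect rewards only through actions, and short action sequences reveal only a limited amount about them. It suffices that the substitution cannot be detected from a short summary of each agent's observation.

### 4.2 The Construction: Refinement by Tests

Let $\nu_i$ be the average of $O_i(\cdot|s,a,s')$ over all triples $(s,a,s')$. Observations with $\nu_i(o_i)=0$ never occur and are ignored. Write

$$\mu_{sa}(s',o)=P(s'|s,a)\,O(o|s,a,s').$$

A **compression** $\varphi=(\varphi_1,\dots,\varphi_n)$ partitions each $\Omega_i$ into classes, with $\varphi_i(o_i)$ the class of $o_i$. If each agent redraws its observation from $\nu_i$ conditioned on its class, then $\mu_{sa}$ becomes

$$\mu^\varphi_{sa}(s',o)=\mu_{sa}\big(s',\varphi(o)\big)\prod_i\nu_i\big(o_i\mid\varphi_i(o_i)\big).$$

A **$K$-test** is a tuple of maps $f_i:\Omega_i\to\{1,\dots,K\}$. Let $d_K(\varphi)$ be the maximum, over all $(s,a)$ and all $K$-tests, of the TV distance between the laws of

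$$\big(s',f_1(o_1),\dots,f_n(o_n)\big)$$

under $\mu_{sa}$ and under $\mu^\varphi_{sa}$. Finally, put

$$\Lambda=|S|\,q^n\big(C+n\ln(|S|^2q^n)\big).$$

**Lemma 1.** *Suppose the shared noise is at most $C$. For every $B>0$ there is a compression $\varphi$ with at most $e^B$ classes per agent such that, for all integers $K\ge2$ simultaneously,*

$$d_K(\varphi)\le\sqrt{\frac{\Lambda\ln K}{2B}}.$$

**Proof:** Use the potential $\Psi(\varphi)=\sum_{s,a}D(\mu_{sa}\|\mu_{sa}^\varphi)\ge0$. Start with one class per agent. The term for $(s,a)$ then equals the left side of Definition 3 plus the expectation over $s'$ of $\sum_iD(O_i(\cdot|s,a,s')\|\nu_i)$. Since $O_i\le|S|^2q^n\nu_i$, initially $\Psi\le\Lambda$.

If $\varphi'$ refines $\varphi$, then on the support of $\mu_{sa}$,

$$\frac{\mu^{\varphi'}_{sa}(s',o)}{\mu^{\varphi}_{sa}(s',o)}=\frac{\mu_{sa}(s',\varphi'(o))}{\mu^{\varphi}_{sa}(s',\varphi'(o))}.$$

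Take logarithms and expectations under $\mu_{sa}$. This shows that the term for $(s,a)$ decreases by exactly the relative entropy between the laws of $(s',\varphi'(o))$ under $\mu_{sa}$ and $\mu^\varphi_{sa}$. In particular, no term increases. If a test $f$ attains distance $\eta$ and we take $\varphi'_i=(\varphi_i,f_i)$, data processing and Pinsker's inequality give

$$\Psi(\varphi)-\Psi(\varphi')\ge2\eta^2. \tag{1}$$

As long as some $K$-test violates the claimed bound, refine by that test. The number of classes per agent grows by a factor of at most $K$, and $\Psi$ falls by more than $\Lambda\ln K/B$. Hence the sum of $\ln K$ over all refinements is at most $B$. The process therefore stops, with at most $e^B$ classes per agent. □

## 5 Theoretical Analysis

Consider all DEC-POMDPs with $n$ agents, at most $|S|$ states, at most $q$ actions per agent, horizon $T$ and shared noise at most $C$. Their finite observation sets are unrestricted. Let $maxObs^*$ be the least $m$ such that each of them has an $\varepsilon$-optimal joint policy of branching at most $m$. Define $maxTrees^*$ in the same way using width.

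**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Fix $n\ge2$, $q\ge2$ and $|S|\ge23$. For all $T\ge4$, $0<\varepsilon\le\varepsilon_0$ and $C\ge4\ln(1/\varepsilon)$, both $\ln maxObs^*$ and $\ln maxTrees^*$ are*

$$\Theta\!\left(\frac{C\,q^{(n-1)T}}{\varepsilon^2}\right).$$

*The implied constants depend only on $n$, $q$ and $|S|$.*

We prove the upper bound here and complete the proof in Section 6.3.

### 5.1 Error Bound

Let $\varphi^t$ be a compression for step $t$, for $1\le t<T$. A **substitution** of a joint policy $\delta$ fixes one representative of each class, for each agent and step. It runs $\delta$ on the representatives in place of the actual observations. A substitution uses only the classes of the observations. Its width is at most that of $\delta$, since each of its subtrees is determined by a subtree of $\delta$ at the same depth.

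**Lemma 2.** *Every joint policy $\delta$ has a substitution $\bar\delta$ with*

$$V(\delta)-V(\bar\delta)\le\sum_{t=1}^{T-1}\sum_{k=1}^{T-t}d_{K_k}(\varphi^t),\qquad K_k=q^{2|S|Q^{k-1}}.$$

*If $\delta$ has branching at most $K$, every $K_k$ can be replaced by $K$.*

**Proof:** Draw all representatives independently, each from $\nu_i$ conditioned on its class. The representatives for step $t$ are independent of everything before that step. So the expected value of the substitution equals the value of $\delta$ in a process that uses $\mu^{\varphi^t}$ at step $t$. It suffices to bound the loss in this process, because some choice of representatives is at least as good as the average.

For $0\le t<T$, let hybrid $t$ use the true kernel through step $t$ and the modified kernels afterwards. The observation at step $T$ is irrelevant. Hybrids $t$ and $t-1$ differ only at step $t$. Their rewards through step $t$ have the same law, because the modification preserves the distribution of $s'$. We show that their expectations of $r_{t+k}$ differ by at most $d_{K_k}(\varphi^t)$.

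Condition on the history before step $t$, which fixes $s_{t-1}$ and $a_t$. For each later step and each pair $(s,a)$, draw an independent sample $(s',o)$ from that step's kernel. Condition also on this table $\omega$ of samples, and use it to generate the future.

For each possible observation $o_i$ at step $t$, define a list $f_i(o_i)$. It has one entry for every combination of

- a value of $s_t$,
- a number $l\in\{1,\dots,k\}$, and
- actions of the other agents at steps $t+1,\dots,t+l-1$.

The entry is the action that agent $i$ would take at step $t+l$. This is well defined: from these data, $\omega$ and $\delta_i$ recursively determine the states and agent $i$'s observations and actions. The list has at most $|S|(1+Q+\dots+Q^{k-1})\le2|S|Q^{k-1}$ entries, so $f$ is a $K_k$-test.

The state $s_t$ and the $n$ lists determine $a_{t+1},\dots,a_{t+k}$ one after another. Together with $\omega$, they determine $r_{t+k}\in[0,1]$. The two conditional expectations thus differ by at most $d_{K_k}(\varphi^t)$. Averaging and summing over $t$ and $k$ proves the first claim.

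For the second claim, let $f_i(o_i)$ be the subtree that agent $i$ enters on observing $o_i$. □

**Theorem 2.** *Consider a DEC-POMDP with shared noise at most $C$, and let $\Gamma=\Lambda|S|Q^{T-2}\ln q$. For every integer $m\ge2$, the following hold.*

*(a) There is a compression $\varphi$ with at most $m$ classes per agent, depending only on $P$, $O$, $C$ and $m$, under which every joint policy $\delta$ has a substitution $\bar\delta$ with*

$$V(\delta)-V(\bar\delta)\le12\sqrt{\Gamma/\ln m}.$$

*(b) Under the same $\varphi$, every $\delta$ of width at most $K$, where $K\ge2$, has a substitution $\bar\delta$ of width at most $K$ with*

$$V(\delta)-V(\bar\delta)\le\frac{T(T-1)}2\sqrt{\frac{\Lambda\ln K}{2\ln m}}.$$

*(c) Some joint policy of width at most $m$ has loss at most $43\sqrt{\Gamma/\ln m}$.*

**Proof:** Obtain $\varphi^t$ from Lemma 1 with a budget $B_t$. Then

$$d_{K_k}(\varphi^t)\le\sqrt{\Gamma/B_t}\;Q^{-(T-1-k)/2}.$$

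Since $Q\ge2$, summing over $k\le T-t$ in Lemma 2 gives

$$V(\delta)-V(\bar\delta)\le(2+\sqrt2)\sum_{t=1}^{T-1}2^{-(t-1)/2}\sqrt{\Gamma/B_t}. \tag{2}$$

For (a), use one compression with $B_t=\ln m$ at every step, and note that $(2+\sqrt2)^2<12$. Part (b) follows from the second claim of Lemma 2.

For (c), take $\delta$ optimal and $B_t=\frac14\,2^{-(t-1)/2}\ln m$. Each agent has at most $\exp(\sum_tB_t)\le m$ sequences of classes of any given length, which bounds the width. The right side of (2) is at most

$$\frac{2(2+\sqrt2)}{1-2^{-1/4}}\sqrt{\Gamma/\ln m}<43\sqrt{\Gamma/\ln m}.\qquad\square$$

The compression in (a) and (b) serves every reward function, initial belief and horizon. Part (b) keeps the quadratic dependence on $T$ of the IMBDP bound, but does not require a few observations to carry most of the probability.

### 5.2 Complexity Properties

Lemma 1 searches over all tests. For two agents, a larger compression can be found efficiently by searching over rectangles $E_1\times E_2\subseteq\Omega_1\times\Omega_2$.

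We use a theorem of Alon and Naor [2006]. For an absolute constant $\alpha>0$, a deterministic polynomial-time algorithm finds, in any rational matrix, a rectangle whose absolute sum is at least $\alpha$ times the maximum over all rectangles.

---

**Algorithm 1**: Planning with Compressed Observations (two agents)

1. Set $\eta=\varepsilon/(T^2|S|q^{2T})$. Start with one class per agent.
2. For each $(s,a,s')$, run the Alon–Naor algorithm on the matrix $\mu_{sa}(s',\cdot,\cdot)-\mu^\varphi_{sa}(s',\cdot,\cdot)$.
3. If some returned rectangle $E_1\times E_2$ has absolute sum above $\alpha\eta$, split each agent's classes by membership in $E_i$ and return to step 2.
4. Enumerate the joint policies that use only the classes, and return the best.

---

**Theorem 3.** *For a two-agent DEC-POMDP with rational data and shared noise at most $C$, Algorithm 1 returns an $\varepsilon$-optimal joint policy. Its running time is a polynomial of fixed degree in the input length, multiplied by a function of $|S|$, $q$, $T$, $C$ and $\varepsilon$ alone.*

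**Proof:** By (1), there are at most $\Lambda/(2\alpha^2\eta^2)$ splits. Each at most doubles the number of classes per agent. The number of policies in step 4 is therefore bounded independently of the observation sets, which gives the running time.

At termination, every rectangle has absolute sum at most $\eta$. Return to the proof of Lemma 2 and condition on the past and on $\omega$. Fix a value $s'$ of $s_t$ and a sequence $a_{t+1},\dots,a_{t+k}$. These fix all later observations up to step $t+k$. Whether agent $i$ follows its part of the sequence then depends only on its observation at step $t$. So the event that this state and sequence occur has the form $\{s'\}\times E_1\times E_2$.

There are at most $|S|q^{2T}$ such events, and $r_{t+k}$ is constant on each. Each of the fewer than $T^2$ terms in the hybrid argument is thus at most $|S|q^{2T}\eta=\varepsilon/T^2$. Some substitution of an optimal policy is therefore $\varepsilon$-optimal, and step 4 does at least as well. □

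## 6 Hard Problems

Both lower bounds rest on one test. The agents receive two successive pairs of observations, related by a hidden symmetry. To agree, each agent must compute an invariant of its own two observations. The first observation cannot be summarized before the second arrives.

### 6.1 The Agreement Test

Let $p\equiv3\pmod4$ be prime, and let $\chi$ be the quadratic character of $\mathbb F_p$, with $\chi(0)=0$. Then $\chi(-1)=-1$. Let $X$ be the set of nonzero vectors of $\mathbb F_p^2$, modulo multiplication by nonzero squares. It has $N=2d$ elements, where $d=p+1$. Two elements $u,v$ are linearly dependent exactly when $v=\pm u$. Let $X_+$ contain one element of each pair $\{u,-u\}$.

The group $SL_2(\mathbb F_p)$ acts on $X$. Put

$$g_0=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad g_1=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad g_2=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

All norms and inner products below use the uniform probability measure. Selberg's theorem implies that the Cayley graphs generated by $g_1,g_2$ are expanders [Selberg, 1965; Lubotzky, 1994, Section 4.4]. Pulling each orbit of an action back to the group gives the following form.

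**Fact.** *There is an absolute constant $\kappa\in(0,1]$ such that, for every prime $p$, every action of $SL_2(\mathbb F_p)$ on a finite set, and every real function $F$ orthogonal to the invariant functions,*

$$\|F\circ g_1-F\|^2+\|F\circ g_2-F\|^2\ge\kappa\|F\|^2.$$

Set $\gamma=\kappa/9$. A **label** is one of the six pairs $(g,\sigma)\in\{g_0,g_1,g_2\}\times\{\pm1\}$. For $H:X\times X\to\mathbb R$, average over a uniform label to define

$$(\mathcal TH)(u,v)=E_{g,\sigma}\big[\sigma H(gu,\sigma gv)\big].$$

Let $\mathcal I$ be the space of functions $\Phi$ with $\Phi(gu,\sigma gv)=\sigma\Phi(u,v)$ for all $g\in SL_2(\mathbb F_p)$ and $\sigma=\pm1$. Let $\Pi$ be the orthogonal projection onto $\mathcal I$.

**Lemma 3.** *(a) $\mathcal I$ contains a function $\Phi_0$ with values in $\{\pm1\}$.*

*(b) If $\Phi\in\mathcal I$ and $\|\Phi\|=1$, then the rows $\Phi(u,\cdot)$ for $u\in X_+$ are orthonormal, and $\Phi(-u,\cdot)=-\Phi(u,\cdot)$.*

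*(c) If $\|F\|\le1$ and $\|H\|\le1$, then*

$$\langle F,\mathcal TH\rangle\le1-\frac\gamma2\big(1-\|\Pi F\|^2\big).$$

**Proof:** The group has four orbits on $X\times X$, given by $v=u$, $v=-u$, $\chi(\det(u,v))=1$ and $\chi(\det(u,v))=-1$. For the last two, rescale a representative by a square to make the determinant $\pm1$. The group is transitive on bases of a given determinant.

Let $\Delta(u,v)$ be $1$ if $v=u$, $-1$ if $v=-u$, and $0$ otherwise. Then $\mathcal I$ consists of the functions

$$\Phi=\lambda_1\Delta+\lambda_2\,\chi\circ\det .$$

Taking $\lambda_1=\lambda_2=1$ proves (a).

Both summands are odd in $u$, and all rows have the same norm by transitivity. Let $u,u'$ be linearly independent. The map $v\mapsto(\det(u,v),\det(u',v))$ is a bijection of $\mathbb F_p^2$, so $\sum_v\chi(\det(u,v))\chi(\det(u',v))=0$. Hence

$$\sum_{v\in X}\Phi(u,v)\Phi(u',v)=2\lambda_1\lambda_2\big[\chi(\det(u',u))+\chi(\det(u,u'))\big]=0.$$

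This proves (b).

For (c), first let $H\perp\mathcal I$, and let $H'$ be the part of $H$ that is odd in the second argument. The odd part of any group-invariant function lies in $\mathcal I$, so $H'$ is orthogonal to all group-invariant functions. Also $\mathcal TH=\frac13\sum_{i=0}^2H'\circ g_i$, which is orthogonal to $\mathcal I$. By the Fact,

$$\|\mathcal TH\|^2=\|H'\|^2-\frac19\sum_{i<j}\|H'\circ g_i-H'\circ g_j\|^2\le(1-\gamma)\|H\|^2 .$$

The operator $\mathcal T$ fixes $\mathcal I$ pointwise. For general $F$ and $H$ of norm at most 1, Cauchy–Schwarz now gives

$$
\begin{aligned}
\langle F,\mathcal TH\rangle&\le\|\Pi F\|\,\|\Pi H\|+\sqrt{1-\gamma}\,\|F-\Pi F\|\,\|H-\Pi H\|\\
&\le\sqrt{1-\gamma(1-\|\Pi F\|^2)} .
\end{aligned}
$$

Finally use $\sqrt{1-x}\le1-x/2$. □

### 6.2 Repeated Agreement

**Theorem 4.** *Let $T\ge3$ and $1\le m\le N$, and put $L=\min\{T,\;T^2(1-m/N)\}$.*

*(a) Every two-agent DEC-POMDP with $N$ observations per agent has a joint policy of branching at most $m$ and loss at most $L$.*

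*(b) Let $N=2(p+1)$ for a prime $p\equiv3\pmod4$. There is a two-agent DEC-POMDP with 14 states, two actions per agent and $N$ observations per agent in which every joint policy of branching at most $m$ has loss at least $\gamma L/240$. The same model works for all $m$ and $T$.*

**Proof:** (a) Start with an optimal joint policy. At each node, keep the $m$ observations that are most likely given the agent's history. Treat every other observation as one of those kept. Under the original policy, an agent receives a discarded observation at a given step with probability at most $1-m/N$. The two policies behave identically until this first happens. The loss is thus at most $\sum_t2(t-1)(1-m/N)$, and it is trivially at most $T$.

(b) The actions are $\pm1$ and the observation set is $X$. A round starts in a start state and has three steps.

1. The state records a uniform label $(g,\sigma)$. For a uniform $u\in X$, the agents observe $u$ and $gu$, respectively.
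2. The state retains the label. For a fresh uniform $v$, the agents observe $v$ and $\sigma gv$.
3. If the product of the two actions is $\sigma$, the process returns to the start state. Otherwise it enters an absorbing failure state.

Actions in the first two steps have no effect. On entering the start or failure state, the observations are independent and uniform. Every transition that does not end in the failure state earns 1, and the others earn 0. There are $2+2\cdot6=14$ states. If each agent applies $\Phi_0$ to its two observations, every round is passed, so the optimal value is $T$.

Now take a joint policy of branching at most $m$, and condition on any history that reaches the start of a round. The agents' answers in this round are functions $f,h:X\times X\to\{\pm1\}$. They pass with probability $(1+\langle f,\mathcal Th\rangle)/2$.

The function $f$ has at most $m$ distinct rows. Partition $X$ into classes $c$ of equal rows. By Lemma 3(b), distinct rows of a unit vector $\Phi\in\mathcal I$ have norm 1 and inner product $0$ or $-1$. Therefore

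$$\langle f,\Phi\rangle\le\frac1N\sum_c\Big\|\sum_{u\in c}\Phi(u,\cdot)\Big\|\le\frac1N\sum_c\sqrt{|c|}\le\sqrt{m/N}.$$

So $\|\Pi f\|^2\le m/N$. By Lemma 3(c), the round fails with conditional probability at least $\rho=\frac\gamma4(1-m/N)$.

The loss is consequently at least $\sum_{t=1}^T\big(1-(1-\rho)^{\lfloor t/3\rfloor}\big)$. At least $T/3$ of the steps satisfy $t\ge\max\{3,T/2\}$, and for these $\lfloor t/3\rfloor\ge T/10$. Using $1-e^{-x}\ge\frac12\min\{1,x\}$, the loss is at least

$$\frac T6\min\Big\{1,\frac{\rho T}{10}\Big\}\ge\frac{\gamma L}{240}.\qquad\square$$

In this problem each agent's own observations are independent and uniform, whatever the state. A compression based on that agent's beliefs about the state would merge all of them. Yet allowing only $N-1$ branches per node already costs $\Omega(\min\{T,T^2/N\})$.

### 6.3 Indexed Agreement

To match Theorem 2, we modify the test in two ways. Weakening the correlation to order $\varepsilon$ lets order $C/\varepsilon^2$ relevant bits fit within shared noise $C$. In addition, agent 1 receives $Q^{T-4}$ blocks of such bits and learns only later, from the others' actions, which block matters. Those actions could also be used to evade the test, so a second test forces the agents to spend them on naming the block.

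**Theorem 5.** *There are absolute constants $c_0,\varepsilon_0>0$ such that the following holds for all $n,q\ge2$, $T\ge4$, $C\ge3$ and $0<\varepsilon\le\varepsilon_0$. There is a DEC-POMDP with $n$ agents, 23 states, $q$ actions per agent, horizon $T$ and shared noise at most $C$, in which the branching $m$ of every $\varepsilon$-optimal joint policy satisfies*

$$\ln m\ge c_0\,Q^{T-4}\min\{C/\varepsilon^2,\;e^C\}.$$

**Proof:** Put $\theta=300\varepsilon/\gamma$, and choose $\varepsilon_0\le1/e$ small enough that $\theta^2\le\gamma/8$. Take the largest prime $p\equiv3\pmod4$ with

$$d=p+1\le\min\{C/\theta^2,\;e^C/2\}.$$

The prime 3 qualifies. By the prime number theorem for arithmetic progressions, consecutive primes of this form have bounded ratios. Hence $d\ge4c_0\min\{C/\varepsilon^2,e^C\}$ for an absolute constant $c_0>0$.

**The problem.** Let $\Xi$ be the set of odd functions $X\to\{\pm1\}$. A uniform $x\in\Xi$ consists of $d$ independent signs $x(v)$, $v\in X_+$. The group acts by $(gx)(v)=x(g^{-1}v)$. Let

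$$J=(A_2\times\dots\times A_n)^{T-4},$$

so that $|J|=Q^{T-4}$. Fix $v_0\in X$. Read each action as a sign through a fixed map of $A_i$ onto $\{\pm1\}$.

- At step 1, agent 1 observes a uniform $\xi=(\xi_j)_{j\in J}\in\Xi^J$. An independent uniform index $j\in J$ is drawn, and each agent $i\ge2$ observes its component of $j$ in $A_i^{T-4}$. Agent 2 also observes some $\zeta\in\Xi$.
- At step 2, agent 1 observes some $u\in X$ and agent 2 observes some $u'\in X$.
- At step 3, a target sign $\tau$ is stored.
- From step 4 on, agent 1 observes the other agents' actions.

All observations not mentioned are blank. The team **wins** if agent 1's action at step $T$ has sign $\tau$. The remaining variables depend on a hidden mode.

- *Index mode, with probability $8/9$.* Here $u=v_0$, while $\zeta$ and $u'$ are uniform and independent of everything else. The target is $\tau=\xi_j(v_0)$.
- *Agreement mode, with probability $1/9$.* A uniform label $(g,\sigma)$ is drawn. The function $\zeta$ is obtained from $\sigma\cdot g\xi_j$ by flipping each of its $d$ signs independently with probability $(1-\theta)/2$. The element $u$ is fresh and uniform, and $u'=gu$. The target is $\sigma$ times the sign of agent 2's action at step 3.

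This needs 23 states. There is one start state. After steps 1 and 2, the state holds the step number and one of eight tags: a label in agreement mode, or $\tau$ in index mode. This gives 16 states. In index mode, $\tau$ is drawn first and the observations are conditioned on $\xi_j(v_0)=\tau$. After step 3, two states hold $\tau$. Thereafter, four states hold $\tau$ and a bit $w$ indicating whether agent 1's latest action had sign $\tau$.

Set $w=0$ on all other states and let $R(s,a,s')=(1+w(s')-w(s))/2$. The rewards telescope, so

$$V=\tfrac12\big(T+\Pr[\text{win}]\big).$$

**Shared noise.** Given the tag, the observations of agents $2,\dots,n$ are mutually independent. The divergence in Definition 3 is thus the mutual information between agent 1's observation and the rest.

At step 1 in agreement mode, this is $d$ times the divergence of a sign with mean $\theta$ from a uniform sign, which is at most $d\theta^2\le C$. At step 1 in index mode, the joint law has density at most 2 with respect to a product law, so the divergence is at most $\ln2$. At step 2 it is at most $\ln(2d)\le C$. At later steps it is zero.

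**A good policy.** Agents $2,\dots,n$ spell out $j$ at steps $4,\dots,T-1$. Agent 2 plays $\zeta(u')$ at step 3, and agent 1 plays $\xi_j(u)$ at step $T$. This policy wins with probability

$$\frac89+\frac{1+\theta}{18}. \tag{3}$$

Now fix any joint policy of branching at most $m$. Agents $2,\dots,n$ together see $(j,\zeta,u')$, which is uniform in both modes. Let $M(j,\zeta,u')\in J$ be their actions at steps $4,\dots,T-1$. Let $h(j,\zeta,u')$ be agent 2's sign at step 3, and let $f(\xi,u,M)$ be agent 1's final sign.

**Step 1: The message must name the index.** Let $\pi_M$ be the posterior distribution of $j$ given $M$. Let $\hat\jmath:J\to J$ choose a most likely index for each message, and put $\rho=\Pr[\hat\jmath(M)\ne j]$.

In index mode, $\xi$ is independent of $(j,M)$, and the signs $\xi_l(v_0)$ for $l\in J$ are independent. Thus

$$E[f\tau]\le E\Big|\sum_l\pi_M(l)\,\xi_l(v_0)\Big|\le\Big(E\sum_l\pi_M(l)^2\Big)^{1/2}\le\sqrt{1-\rho}.$$

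So index mode is lost with probability at least $\rho/4$.

At most $\rho|J|$ indices have no preimage under $\hat\jmath$. Since $\hat\jmath$ maps $J$ to itself, at most $\rho|J|$ indices have several preimages. Let $e(j)$ be the preimage of $j$ when it is unique, and arbitrary otherwise. If $M\ne e(j)$, then either $\hat\jmath(M)\ne j$ or $j$ has several preimages. Hence $\Pr[M\ne e(j)]\le2\rho$ in both modes.

In agreement mode, define

$$\beta=E\big[\sigma\,f(\xi,u,e(j))\,h(j,\zeta,gu)\big].$$

Then

$$\Pr[\text{win}]\le\frac89\Big(1-\frac\rho4\Big)+\frac19\Big(\frac{1+\beta}2+2\rho\Big)=\frac89+\frac{1+\beta}{18}. \tag{4}$$

**Step 2: Reduction to the agreement test.** For each $j$, let $f_j(x,u)=E[f(\xi,u,e(j))\mid\xi_j=x]\in[-1,1]$. With $x$ uniform in $\Xi$, define

$$F_j(u,v)=\sqrt d\;E_x\big[f_j(x,u)\,x(v)\big],\qquad H_j(u,v)=\sqrt d\;E_x\big[h(j,x,u)\,x(v)\big].$$

Both are odd in $v$, and both have norm at most 1 by Bessel's inequality.

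Fix $j$, $g$ and $u$. Expand $x\mapsto f_j(x,u)$ and $x\mapsto h(j,gx,gu)$ in the orthonormal basis $\prod_{v\in Y}x(v)$, $Y\subseteq X_+$. Call the coefficients $\hat f_Y$ and $\hat h_Y$. The function $g^{-1}\zeta$ is a copy of $\sigma\xi_j$ with independent sign flips. The conditional expectation in the definition of $\beta$ therefore equals

$$\sum_Y\theta^{|Y|}\,E\big[\sigma^{1+|Y|}\big]\,\hat f_Y\hat h_Y=\sum_{|Y|\text{ odd}}\theta^{|Y|}\hat f_Y\hat h_Y .$$

By Cauchy–Schwarz, the terms with $|Y|\ge3$ sum to at most $\theta^3$. For singletons, $\hat f_{\{v\}}=F_j(u,v)/\sqrt d$ and $\hat h_{\{v\}}=H_j(gu,gv)/\sqrt d$. Averaging, using oddness in $v$, and applying Lemma 3(c) gives

$$\beta\le\theta\,E_j\langle F_j,\mathcal TH_j\rangle+\theta^3\le\theta\Big(1-\frac\gamma2\big(1-E_j\|\Pi F_j\|^2\big)\Big)+\theta^3. \tag{5}$$

**Step 3: Few branches give a small projection.** Let $c=c(\xi)$ be the subtree that agent 1 enters after its first observation. It takes at most $m$ values, and $f$ depends on $\xi$ only through $c$. Put $\bar\xi_j(v)=E[\xi_j(v)\mid c]$. For a unit vector $\Phi\in\mathcal I$,

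$$\langle F_j,\Phi\rangle=E_{c,u}\Big[f(c,u,e(j))\;\sqrt d\,\big\langle\Phi(u,\cdot),\bar\xi_j\big\rangle\Big].$$

Cauchy–Schwarz, Lemma 3(b) and Bessel's inequality give

$$\langle F_j,\Phi\rangle^2\le E_c\sum_{u\in X_+}\big\langle\Phi(u,\cdot),\bar\xi_j\big\rangle^2\le E_c\|\bar\xi_j\|^2=\frac1d\sum_{v\in X_+}E_c\big[\bar\xi_j(v)^2\big].$$

The right side does not depend on $\Phi$, so it bounds $\|\Pi F_j\|^2$.

Pinsker's inequality gives $E_c[\bar\xi_j(v)^2]\le2I(c;\xi_j(v))$. The $d|J|$ signs $\xi_j(v)$ are independent, so these mutual informations sum to at most $I(c;\xi)\le\ln m$. Consequently

$$E_j\|\Pi F_j\|^2\le\frac{2\ln m}{d|J|}. \tag{6}$$

**Conclusion.** Suppose $\ln m\le d|J|/4$. By (5) and (6),

$$\beta\le\theta(1-\gamma/4)+\theta^3\le\theta(1-\gamma/8).$$

Comparing (3) and (4), the winning probability falls short by at least $\theta\gamma/144$. The loss is then at least $\theta\gamma/288>\varepsilon$. Every $\varepsilon$-optimal policy therefore has $\ln m>d|J|/4$, which proves the theorem. □

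**Proof of Theorem 1:** The hypotheses give $C\ge4$, so $\Gamma=O(CQ^T)$ for fixed $n$, $q$ and $|S|$. Theorem 2(c) with $m=\lceil\exp(43^2\Gamma/\varepsilon^2)\rceil$ gives

$$\ln maxObs^*\le\ln maxTrees^*=O(CQ^T/\varepsilon^2).$$

Also $e^{C/2}\ge C$ and $e^{C/2}\ge\varepsilon^{-2}$, so $e^C\ge C/\varepsilon^2$. Theorem 5 then gives $\ln maxObs^*\ge c_0\,CQ^{T-4}/\varepsilon^2$. □

## 7 Conclusion

We have determined the worst-case trade-off between accuracy and the two size limits of memory-bounded planning. In the range of Theorem 1, the number of bits that an agent must retain is of order $C\,q^{(n-1)T}/\varepsilon^2$. The factor $C$ measures the noise that the agents share. The factor $q^{(n-1)T}$ counts the messages that teammates can later send through their actions, each of which can make a different part of an earlier observation relevant. When shared noise is unrestricted, a loss of order $T^2$ times the discarded probability, capped at $T$, is unavoidable for policies with limited branching. This is the form of the bound given by Seuken and Zilberstein.

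The results have three limitations. They bound the loss of the best memory-bounded policy and of Algorithm 1, not the loss of the belief-sampling heuristic in IMBDP. They are worst-case statements whose constants are too large for setting parameters in practice. Finally, the bounds of Theorems 2 and 5 do not match when $e^C$ is much smaller than $C/\varepsilon^2$. The exact dependence on $\varepsilon$ for fixed $C>0$ remains open.
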